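# The Query Cost of Coherence in Large-Radius Pairwise Projection of Black-Box Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that queries a table of binary conditional probabilities may be required to report the conditionals of one joint distribution. We show that this requirement can be exponentially expensive. The benchmark is the best pairwise model on $d$ variables with parameter norm at most $R$. The loss is conditional Kullback–Leibler divergence, averaged uniformly over full-conditional keys. For large $d$ and $R\ge2^{d/9}$, every learner that makes at most $2^{d/20}$ exact queries and outputs a positive joint has worst-case expected excess risk above $1/4$. This holds for adaptive queries, for output joints of any structure, and even when the table is known to be compatible. If the output may instead weight the two directions of an edge differently, $O_\varepsilon(d^3\log d)$ passive queries give excess risk $\varepsilon$ at every radius. We also determine the optimal exponent of the radius: for fixed $\varepsilon\le1/4$ and $d^{\omega(1)}\le R\le2^{o(d)}$, the coherent query complexity is $R^{1+o(1)}$. The lower bounds come from explicit Ising models of maximum degree five whose conditionals no joint with small logits can approximate.

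**Keywords:** probabilistic coherence; query lower bounds; Ising models; dependency networks

## 1. Introduction

Conditional predictions can be summarized by fitting a separate regression for each variable, or by fitting a single joint distribution. The second summary is coherent by construction. It is natural to ask how many more queries it needs.

Wu, Zhou, Zhou and Lyu [1] study coherent summaries in the pairwise class of radius $R$. With $B$ uniform exact queries, they obtain the minimax excess risk $\Theta(\min\{R\sqrt{d/B},d^2/B\})$. Their theorem assumes $R\sqrt d=O(1)$ and a window of budgets. They leave open the cost of coherent output relative to directed output under a common observation model, and they do not treat adaptive coherent learners.

Their upper bound $2R\sqrt{d/B}$ is valid at every radius, but its budget grows like $R^2$. In ordinary logistic regression, dependence on the radius disappears once the learner may leave the model class [4]. One might therefore hope to remove it here by reporting a richer joint, such as a mixture of pairwise models. We show that no choice of joint achieves this.

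**Contributions**

1. **An exponential cost of coherence.** With unrestricted pairwise comparators and uniform evaluation, a learner that outputs a positive joint needs $2^{\Omega(d)}$ adaptive queries to reach excess risk $1/4$. A directed learner needs polynomially many passive queries for any fixed accuracy. For scale, reporting the uniform distribution without querying has excess risk at most $\log2$.
2. **The optimal radius exponent.** At fixed accuracy at most $1/4$, the factor $R^2$ can be lowered to $R$ and no further. This holds up to factors $R^{o(1)}$, for superpolynomial and subexponential radii.

We also show that, at unrestricted radius and a small constant accuracy, a learner whose output is itself pairwise must read a quarter of the table.

Section 2 reviews the nearest results, and Section 3 fixes the model. Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in Appendices A–C.

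## 2. Related Work

The closest results concern logistic regression with large parameters and the dynamics of symmetric networks. Table 1 compares the statistical statements.

**Proper and improper estimation.** Hazan, Koren and Levy [2] show that proper logistic regression can need a sample size linear in the radius. They choose the design adversarially and restrict the output to the logistic class. We reuse the underlying idea that rare responses punish large logits. Improper prediction reduces the radius dependence to a logarithm [3], and Qian, Rakhlin and Zhivotovskiy [4] remove it. Our setting differs in two ways. On the uniform cube, separate proper regressions reach any fixed accuracy with no dependence on the radius (Theorem 2). Our lower bound also covers improper outputs, provided they are coherent.

**Compatibility and directed models.** Dependency networks [5] fit conditionals separately, and Lowd [6] converts them to Markov networks. Compatibility is governed by cycle conditions [7], which we use through circulations on the cube. Emerson [8] proves that deciding compatibility of succinctly encoded conditionals is computationally hard. Our bounds allow unlimited computation.

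**Threshold networks.** A single threshold function has a low-weight approximator under the uniform measure [9]. Our directed upper bound adapts the anti-concentration approach to such results [10] to an unbounded loss. Symmetric networks can simulate feed-forward circuits using decreasing weights [11]. They can also have exponentially long improving paths, built from gadgets that multiply flips [12, 13]. We borrow both ideas.

One long path may occupy a negligible part of the cube, so it does not bound a uniform risk. The new step is to construct a pointwise bounded flow of improving paths that covers a constant fraction of all edges. This flow grows almost as fast as the weights.

**Table 1.** Closest estimation results.

| Work | Design and output | Result |
|---|---|---|
| Wu et al. [1] | Uniform passive keys; pairwise joint | Matching rate for $R\sqrt d=O(1)$ in a budget window |
| Hazan et al. [2] | Adversarial design; logistic model | Sample size at least linear in the radius |
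| Qian et al. [4] | Any design; unrestricted prediction | Fast rate with no radius dependence |
| This work | Uniform evaluation, adaptive keys; any positive joint | $R^{1+o(1)}$ queries in the range of Corollary 3; exponential gap from directed output at $R=\infty$ |

## 3. Problem Formulation

We use the risk of [1]. A key $z=(j,x_{-j})$ is an edge of the cube $\{\pm1\}^d$. Let $\mu$ be uniform on the $N=d2^{d-1}$ keys. A *teacher* is a table $p$ assigning a number in $[0,1]$ to each key. It is *compatible* if it lists the probabilities $q(X_j=1\mid x_{-j})$ of a positive joint $q$.

An output is a table $u$ of real logits. With $\sigma(t)=(1+e^{-t})^{-1}$, its risk is
$$
\mathcal R(u;p)=\mathbb E_{z\sim\mu}\,D_{\rm KL}\big(\mathrm{Ber}(p(z))\,\|\,\mathrm{Ber}(\sigma(u(z)))\big).
$$
We compare three output classes.

- **Directed:** $u(j,x_{-j})=b_j+\sum_{k\ne j}w_{jk}x_k$, with arbitrary real coefficients.
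- **Pairwise:** directed tables with $w_{jk}=w_{kj}$. We write $u_\theta$, where $\theta=((b_j)_j,(w_{jk})_{j<k})$.
- **Joint:** $u(j,x_{-j})=g(x^{j\to+1})-g(x^{j\to-1})$ for an arbitrary real function $g$. These are the logits of the positive joint proportional to $e^g$.

Every pairwise table is a joint table. For $0<R\le\infty$, all outputs are judged by the same *excess risk*,
$$
\mathcal R(u;p)-\inf_{\|\theta\|_2\le R}\mathcal R(u_\theta;p).
$$

**Query protocols.** A query returns $p(z)$ exactly. A passive learner receives $B$ independent keys from $\mu$. An adaptive learner chooses at most $B$ keys sequentially and may randomize, so it can simulate a passive one. Let $B_{\rm joint}(d,R,\varepsilon)$ be the least budget with which an adaptive learner with joint output has expected excess risk at most $\varepsilon$ for every teacher. Define $B_{\rm pair}$ and $B_{\rm dir}$ likewise.

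**Notation.** Logarithms are natural unless a base is shown. The binary entropy is $H$, and $\ell(t)=\log(1+e^{-t})$. At a key with $p(z)=1/2$, the logit $u$ incurs divergence
$$
\log\cosh(u/2)\ge|u|/2-\log2. \tag{1}
$$

## 4. Finite-Query Cost of Coherence

### 4.1 Coherent output under adaptive queries

**Theorem 1 (Coherent lower bound).** For every $\delta>0$ there are $c_\delta,C_\delta,d_\delta>0$ with the following property. Let $d\ge d_\delta$ and $B\ge1$, and suppose that either

- **(a)** $B\le2^{c_\delta d}$ and $R\ge C_\delta\,d^{3/2}B^{1+\delta}$, or
- **(b)** $B\le2^{d/20}$ and $R\ge2^{d/9}$.

Then every adaptive $B$-query learner with joint output has expected excess risk greater than $1/4$ on some compatible teacher.

### 4.2 Passive upper bounds

**Theorem 2 (Pairwise and directed upper bounds).** Let $d\ge2$ and $0<\varepsilon<1$. Each of the following passive budgets suffices for expected excess risk at most $\varepsilon$ on every teacher.

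- **(a)** For $1\le R<\infty$, a budget $O\big(Rd^{5/2}\varepsilon^{-2}\log(Rd/\varepsilon)\big)$ suffices, with a pairwise output of norm at most $R$.
- **(b)** For every $R\le\infty$, a budget $C_\varepsilon d^3\log d$ suffices, with a directed output. Here $C_\varepsilon$ depends only on $\varepsilon$. The guarantee holds even against the best directed table.

In particular, $B_{\rm joint}(d,\infty,1/4)>2^{d/20}$ for large $d$, whereas $B_{\rm dir}(d,\infty,1/4)=O(d^3\log d)$.

**Corollary 3 (Radius exponent).** Fix $\varepsilon\in(0,1/4]$. If $d\to\infty$, $\log R/\log d\to\infty$ and $\log R=o(d)$, then both $B_{\rm joint}(d,R,\varepsilon)$ and $B_{\rm pair}(d,R,\varepsilon)$ are $R^{1+o(1)}$.

*Proof.* We have $B_{\rm joint}\le B_{\rm pair}\le R^{1+o(1)}$ by Theorem 2(a). For the lower bound, apply Theorem 1(a) with $B=\lfloor(R/(C_\delta d^{3/2}))^{1/(1+\delta)}\rfloor$, and then let $\delta$ decrease to zero. ∎

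### 4.3 Why a joint cannot hedge

After $B$ queries, a fraction of order $1/B$ of the table may still differ from what the learner expects. By (1), the learner must keep the average size of its unverified logits within $O(B)$. A directed learner can shrink each regression separately. The logits of a joint must sum to zero around every oriented cycle of the cube, and this can make shrinking impossible.

**Proposition 4 (No joint surrogate with small logits).** For all large $d$ there is a pairwise model of maximum degree five, with conditional table $p^0$, such that every joint table $u$ with $\mathcal R(u;p^0)\le1/4$ has
$$
\mathbb E_\mu|u|\ge2^{d/20}.
$$
Yet some directed table with all logits at most $36$ in absolute value has risk below $10^{-3}$ against $p^0$.

To prove this, we orient each edge of the cube toward its more probable endpoint. We then build a circulation that follows the orientation with constant intensity on a constant fraction of edges. It runs against the orientation only along the first coordinate, and there its intensity is exponentially small. Any joint that agrees well with the orientation must balance the forward flow by very large logits in the first coordinate.

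### 4.4 Rate interpretation

Theorem 1(a) rules out every coherent excess-risk bound of the form $\mathrm{poly}(d)\,R^\alpha/B^\beta$ with $0\le\alpha<\beta$. It likewise rules out bounds polynomial in $d$ and $\log R$ that decay as a power of $B$.

The separation begins at polynomial radii. If $R=d^A$ with fixed $A>9/2$, coherent output needs polynomially more queries than directed output at accuracy $1/4$. An exponential separation requires an exponential radius, by Theorem 2(a).

### 4.5 Supporting comparisons

**Unrestricted tables.** Qian et al. [4] give an improper estimator with expected excess log loss $O(m\log B/B)$ against all logistic models on $\mathbb R^m$, for every data distribution. Drawing a label from each exact response gives excess risk $O(d^2\log B/B)$ here, even for $R=\infty$. By Theorem 1, no post-processing can make that output coherent and preserve the guarantee.

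**Pairwise output.** For the output class used in [1], removing the radius restriction makes the query complexity proportional to the table size.

**Proposition 5 (A quarter of the table).** There is an absolute $c_0>0$ such that $B_{\rm pair}(d,\infty,c_0)>N/4$ for all large $d$.

## 5. Discussion and Scope

**Source of the cost.** All teachers in Theorem 1 are compatible, so the cost does not come from incompatibility. It also does not come from searching a large model class. The proof uses only two comparators, the uniform distribution and one fixed pairwise model, and the learner may know both.

**Statistical scope.** The lower bounds use large weights and probabilities very close to zero or one. They do not establish a cost of coherence in the local regime of [1]. All results use uniform evaluation and count queries, with no claim about running time.

**Remaining gaps.** The polynomial factors in $d$ in Theorems 1(a) and 2(a) do not match. The constants $1/4$ and $1/20$ are not optimized. Our proof of Theorem 2(b) does not give polynomial dependence on $1/\varepsilon$.

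## Conclusion

Against unrestricted pairwise comparators under uniform conditional risk, requiring one joint distribution raises the query complexity at constant accuracy from polynomial to exponential. Adaptive queries, richer joints and a promise of compatibility do not remove this cost. For superpolynomial and subexponential radii, the optimal exponent of the radius is one.

## Appendix A. The coherent lower bound

### A.1 Cascades and flows

A *cascade* is an ordered list of spins $x_j\in\{\pm1\}$. Each spin has a *gate* $\phi_j=\operatorname{sgn}\Lambda_j$, where $\Lambda_j$ depends on earlier spins, called its parents. The first spin is the *root* and has $\Lambda_1=1$. A cascade is built by repeatedly appending one of two links to its current last spin $a$.

- A *copy link* adds one spin with $\Lambda=a$.
- A *tripler* adds three spins $b,c,e$, with $\Lambda_b=a$, $\Lambda_c=b$ and $\Lambda_e=a-b+c$.

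Every gate except the root's is an odd function of its parents. Put $h_j=x_j\phi_j$, and call spin $j$ *satisfied* if $h_j=1$. The map $x\mapsto h$ is a triangular bijection. Hence the $h_j$ are independent uniform signs when $x$ is uniform.

Orient each edge in direction $j$ toward the endpoint at which $j$ is satisfied. A directed path is an *ascent*. A *flow* is a nonnegative function $F$ on edges. Equivalently, it is a family of functions $F_j(x)\ge0$ with $F_j$ independent of $x_j$. Its net inflow is
$$
\operatorname{div}F=\sum_jh_jF_j .
$$

**Lemma 6 (Pairwise realization).** For a cascade with $d$ spins and $T$ triplers, there is a pairwise model $\theta^0$ of maximum degree at most five such that
$$
\|\theta^0\|_2\le21\,d^{3/2}3^T,\qquad \phi_j\,u_{\theta^0}(j,x_{-j})\ge12\quad\text{at every key}.
$$

*Proof.* Define $W_j=12+\sum_{k\text{ child of }j}W_k$, and put $g^0=\frac12\sum_jW_jx_j\Lambda_j$. The logit of spin $j$ is $W_j\Lambda_j$ plus one term $\pm W_kx_k$ for each child $k$. Since $|\Lambda_j|\ge1$, the margin bound follows.

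Moving toward the root, a copy link changes $W$ to $W+12$, and a tripler changes it to $3W+36$. Thus every $W_j\le12d\,3^T$. There are at most $3d$ nonzero parameters, which gives the norm bound. Each spin has at most three parents and two children. ∎

### A.2 From a flow to a query bound

**Lemma 7 (Flow certificate).** Suppose a cascade on $d\ge4$ spins has a flow $F\le1$ with
$$
\operatorname{div}F=\eta h_1,\qquad \mathbb E_\mu H(F)\ge0.251,
$$
where $\eta>0$. If $B\ge1$, $\eta B\le10^{-5}$ and $R\ge\|\theta^0\|_2$, then the conclusion of Theorem 1 holds.

*Proof.* Put $\kappa=10^{-5}$, and let $p^0$ be the conditional table of $\theta^0$. Edges in direction $1$ are called *root edges*. They form a perfect matching of the cube.

**Step 1: Small risk forces large root logits.** Let $Q$ be a set of at most $2B$ root edges, and let $u$ be a joint table with potential $g$. We claim that
$$
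\mathcal R(u;p^0)\ge0.2507-\eta\,U_Q(u),\qquad U_Q(u):=\frac1N\sum_{z\text{ root},\,z\notin Q}|u(z)|. \tag{2}
$$

Add a reverse arc carrying flow $\eta$ on every root edge. Together with $F$, this gives a circulation. Decompose it into weighted simple directed cycles, and delete those that use a reverse arc over $Q$. The deleted cycles have total weight at most $2B\eta$, and each has length at most $2^d$. The remaining forward flow $F'\le F$ therefore satisfies
$$
\mathbb E_\mu(F-F')\le2B\eta\,2^d/N\le\kappa .
$$
Subadditivity and concavity of $H$ give $\mathbb E_\mu H(F')\ge0.251-H(\kappa)$.

The increment of $g$ along a forward arc in direction $j$ is $m(z)=\phi_ju(z)$. Increments sum to zero on each remaining cycle, so $\mathbb E_\mu[F'm]\le\eta U_Q(u)$. The Fenchel inequality $\ell(m)\ge H(F')-F'm$ now yields
$$
\mathbb E_\mu\ell(m)\ge0.251-H(\kappa)-\eta U_Q(u).
$$
The teacher disagrees with each gate with probability at most $\sigma(-12)\le\kappa$. Hence $\mathcal R(u;p^0)\ge(1-\kappa)\mathbb E_\mu\ell(m)-H(\kappa)$. Since $H(\kappa)<1.3\cdot10^{-4}$, this proves (2).

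**Step 2: Hidden compatible perturbations.** Form a random set $S$ by including each root edge independently with probability $1/(4B)$. At the head of each edge in $S$, replace the value of $g^0$ by its value at the tail. Let $p^S$ be the conditional table of the resulting joint. It is compatible, equals $1/2$ on $S$, and agrees with $p^0$ on every edge that meets no edge of $S$.

Fix the learner's random seed. Let $\hat u$ be its output on $p^0$, and let $Q$ be the set of root edges that meet a queried edge in that run. Then $|Q|\le2B$. If $S\cap Q=\emptyset$, the run on $p^S$ is identical. For each root edge $z\notin Q$,
$$
\Pr(z\in S,\ S\cap Q=\emptyset)\ge\frac1{4B}\Big(1-\frac{2B}{4B}\Big)=\frac1{8B}.
$$
By (1) and nonnegativity of the divergence, the learner's risk on $p^S$, averaged over $S$ and the seed, is at least
$$
\frac1{8B}\Big(\frac12\,\mathbb E\,U_Q(\hat u)-\log2\Big). \tag{3}
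$$

**Step 3: Comparison with the two pairwise models.** Suppose the expected excess risk is at most $1/4$ for every compatible teacher. The comparator $\theta=0$ always has risk at most $\log2$. So (3) is at most $1/4+\log2$, which gives $\mathbb E\,U_Q(\hat u)\le17B$.

By (2), the expected risk on $p^0$ is then at least $0.2507-17\kappa>1/4$. The comparator $\theta^0$ has risk zero on $p^0$, a contradiction. ∎

### A.3 Amplifiers

A cascade on $n$ spins is an *amplifier with gain* $\xi$ if $\xi\ge0$ is a function of $h_1,\dots,h_{n-1}$ and some flow $f$ satisfies
$$
\operatorname{div}f=h_1-\xi h_n .
$$
A root followed by a copy link has gain $1$, with $f_1=1-h_1h_2$ and $f_2=0$.

**Lemma 8 (One tripler).** A root followed by a tripler is an amplifier whose gain is uniform on $\{1,3\}$. Its flow is at most $4$ and vanishes in the last direction.

*Proof.* Call the spins $a,b,c,e$, and set
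$$
f_a=(1-b)\Big(1-\frac{e(1-c)}2\Big),\quad f_b=(1-ac)(1+ae),\quad f_c=1-be,\quad f_e=0 .
$$
Each lies in $[0,4]$ and is independent of its own spin. Expanding gives
$$
\operatorname{div}f=af_a+abf_b+bcf_c=a-eP,\qquad P=\tfrac a2(1-b)(1-c)+abc-b+c .
$$
The values are as follows.

| $a,b,c$ | +++ | ++− | +−+ | +−− | −++ | −+− | −−+ | −−− |
|---|---|---|---|---|---|---|---|---|
| $P$ | 1 | −3 | 1 | 3 | −1 | −1 | 3 | −3 |
| $\phi_e$ | + | − | + | + | − | − | + | − |

Thus $eP=|P|h_e$, and we take $\xi=|P|$. ∎

This flow typically grows by $\sqrt3$ per tripler, while the weights grow by $3$. That suffices for Theorem 1(b). Part (a) needs a more efficient amplifier.

**Lemma 9 (Buffered amplifier).** For every $\gamma\in(0,1)$ there is an amplifier containing some number $t\ge1$ of triplers whose gain satisfies
$$
\tfrac12\le\xi\le3^t,\qquad \mathbb E\log_3\xi>(1-\gamma)t .
$$

*Proof.* Put $K=3^t$ and $s=3t+2$. The cascade consists, in order, of:

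- the root;
- $k$ copy links, the *input buffer*, ending in a spin $x_{\rm in}$;
- $t$ triplers, the *core*, ending in a spin $x_{\rm out}$;
- $k$ copy links, the *output buffer*;
- one more copy link, whose spin is $x_n$.

Say that an unsatisfied spin carries a *token*. The token set determines the configuration.

**Step 1: A reachability criterion.** Suppose every spin on which $x$ and $x'$ differ is unsatisfied at $x$ or satisfied at $x'$. Then there is an ascent from $x$ to $x'$.

To see this, first flip the differing spins that are unsatisfied at $x$, in decreasing order. Each is flipped before any of its parents has moved. Then flip the other differing spins in increasing order. Each of these already sees the final values of its parents, so its flip satisfies it.

**Step 2: Three moves.** Each of the following changes is realized by an ascent that leaves all other tokens in place.

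- **(M1)** Delete a token.
- **(M2)** Move a token from a non-core spin $i$ to a later token-free non-core spin $j$.
- **(M3)** Remove any $s$ input-buffer tokens, and put tokens on any $K$ token-free output-buffer spins.

Move (M1) follows directly from Step 1. For (M2), negate spins $i,\dots,j-1$. A spin strictly between $i$ and $j$ has all its parents in this interval, so it keeps its status because its gate is odd. Only $i$ and $j$ change status, and Step 1 applies.

For (M3), the same interval argument gives two operations.

- Negating the interval from an input token through $x_{\rm in}$ flips $x_{\rm in}$ and consumes that token. It changes no other token up to $x_{\rm in}$ and no spin value after $x_{\rm in}$.
- If $x_{\rm out}$ is unsatisfied, we can flip it and deposit a token on any token-free output spin $j$, by negating the interval from $x_{\rm out}$ through $j-1$. We can instead leave all later tokens unchanged, by negating through $x_n$.

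No other core spin has a child outside the core. It therefore suffices to run the core with $x_{\rm in}$ as a free input. We must flip $x_{\rm in}$ at most $s$ times, flip $x_{\rm out}$ at least $K$ times, and return $x_{\rm in}$ and the core to their initial values. Any of the $s$ tokens left unused can be deleted by (M1).

First satisfy the core spins in increasing order, so that all equal $x_{\rm in}$. Then flip $x_{\rm in}$. When the spin feeding a satisfied tripler flips, the flips $e,b,e,c,e$ form an ascent that satisfies the tripler again. Let the next tripler respond in this way after each flip of $e$, recursively. Then $x_{\rm out}$ flips $3^t$ times and the core ends satisfied.

Now visit the core spins from last to first. On reaching $j$, all core spins up to $j$ equal $x_{\rm in}$. If $x_j$ differs from its initial value, flip $x_{\rm in}$ and then the core spins up to $j$ in increasing order. Finally, restore $x_{\rm in}$ if necessary. In total $x_{\rm in}$ flips at most $1+3t+1=s$ times.

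**Step 3: Telescoping the moves.** Write $A\succeq A'$ if $A-A'$ is the net inflow of a flow. This relation is transitive and is preserved by nonnegative linear combinations.

Let $[r,v,y,w]$ be the indicator of the configurations with $r$ tokens on the root, input token set $v$, output token set $y$, and $w$ tokens on $x_n$. An ascent has net inflow $+1$ at its end and $-1$ at its start. All three moves preserve the core tokens. Summing over these shows that the target bracket of a move is $\succeq$ its source bracket.

The subsets of a $k$-set can be partitioned into $\binom k{\lfloor k/2\rfloor}$ chains in which each step adds one element [14]. Fix such a partition, and let $v^{+i}$ denote the $i$th successor of $v$, when it exists. Define
$$
D(v,y)=[0,v,y,0]-[1,v,y,0],\qquad E(r,v,y)=[r,v,y,0]-[r,v,y,1].
$$
By (M1), $D\succeq0$, $E\succeq0$ and $h_1\succeq\sum_{v,y}D(v,y)$.

Move (M2) gives $[0,v^{+1},y,0]\succeq[1,v,y,0]$ and $[r,v,y,1]\succeq[r,v,y^{+1},0]$. For each $r\in\{0,1\}$, these can be rewritten as
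$$
D(v^{+r},y)\succeq[r,v,y,0]-[r,v^{+1},y,0],\qquad [r,v,y,0]-[r,v,y^{+1},0]\succeq E(r,v,y).
$$
If $v^{+s}$ and $y^{+K}$ exist, we telescope both relations and use (M3) between them:
$$
\begin{aligned}
\sum_{i=0}^{s-1}D(v^{+(i+r)},y)&\succeq[r,v,y,0]-[r,v^{+s},y,0]\\
&\succeq[r,v,y,0]-[r,v,y^{+K},0]\succeq\sum_{i=0}^{K-1}E(r,v,y^{+i}).
\end{aligned} \tag{4}
$$

**Step 4: Averaging.** Let $G$ be the event that $v$ has at least $s$ successors and that $y$ has at least $K$ predecessors and $K$ successors. Sum (4) over all permitted $(r,v,y)$. Each $D$ occurs at most $2s$ times, and each $E(r,v,y)$ with $(v,y)\in G$ occurs $K$ times. Hence
$$
2s\,h_1\succeq K\,\mathbf 1_G\,h_n .
$$
Also $h_1-h_n=2\sum_{v,y}([0,v,y,1]-[1,v,y,0])\succeq0$ by (M2). Averaging the two resulting bounds on $h_1$ gives the gain
$$
\xi=\frac12+\frac K{4s}\mathbf 1_G\in[\tfrac12,3^t].
$$
Choose $t$ with $\log_3(4s)<\gamma t$. Counting the ends of chains gives $\Pr(G^c)\le(s+2K)\binom k{\lfloor k/2\rfloor}2^{-k}$, which tends to zero as $k\to\infty$. For large $k$, therefore, $\mathbb E\log_3\xi>(1-\gamma)t$. ∎

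### A.4 Proofs of Theorem 1 and Proposition 4

**Step 1: Concatenation.** Join amplifiers by identifying the last spin of each with the root of the next. The root of the $i$th amplifier now has a gate $\phi$ that depends only on earlier spins. Substitute $\phi x_j$ for each spin $x_j$ in the flow of that amplifier. Since its other gates are odd, this gives a flow $f^{(i)}$ with
$$
\operatorname{div}f^{(i)}=h_{{\rm first}(i)}-\xi_i\,h_{{\rm last}(i)} .
$$
The gains $\xi_i$ depend on disjoint sets of the $h_j$, so they are independent.

For $0<\eta\le10^{-5}$, define
$$
\lambda_0=\eta,\qquad\lambda_i=\min\{1/6,\ \xi_i\lambda_{i-1}\}.
$$
The function $\lambda_{i-1}$ depends only on spins preceding amplifier $i$, so $\lambda_{i-1}f^{(i)}$ is a flow. Add the surplus $\xi_i\lambda_{i-1}-\lambda_i\ge0$ in direction ${\rm last}(i)$; it does not depend on that spin. The result has net inflow $\lambda_{i-1}h_{{\rm first}(i)}-\lambda_ih_{{\rm last}(i)}$. Sum over $i$, and add the final $\lambda_i$ in the last direction. This gives a flow $F$ with $\operatorname{div}F=\eta h_1$.

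A single tripler or copy link contributes at most $4/6$ in any direction, and at most $2/6$ in its last direction. Each buffered amplifier below will contribute at most $1/6$ in any direction. A spin lies in two amplifiers only when it is last in one and first in the next. Thus $F\le1$.

**Step 2: A tail of copy links.** Suppose an initial segment has $n_0\le d/5-1$ spins, and its final value $\lambda$ equals $1/6$ with probability at least $0.99$. Complete it to $d$ spins with copy links. For $n_0<j<d$ we have $F_j=\lambda(1-h_jh_{j+1})$, and $h_jh_{j+1}$ is a uniform sign independent of $\lambda$. Hence
$$
\mathbb E_\mu H(F)\ge\frac45\cdot\frac{0.99}2\,H(1/3)>0.251 .
$$
By Lemma 7, it remains to build such a segment with $\eta B\le10^{-5}$ and $\|\theta^0\|_2\le R$.

**Step 3: Part (b).** Take $\eta=10^{-5}2^{-d/20}$ and $T=\lfloor d/15\rfloor-1$ single triplers, so that $n_0=3T+1\le d/5-1$. All gains are at least one, so $\lambda=\min\{1/6,\eta\prod_i\xi_i\}$.

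By the law of large numbers, $\prod_i\xi_i\ge3^{0.49T}$ with probability tending to one. Since $(0.49\log_23)/15>1/20$, we have $\lambda=1/6$ on this event for large $d$. Since $(\log_23)/15<1/9$, Lemma 6 gives $\|\theta^0\|_2\le2^{d/9}$ for large $d$. This proves Theorem 1(b).

**Step 4: Part (a).** We may assume $\delta\le1$. Take the amplifier of Lemma 9 with $\gamma=\delta/3$, and let $M$ be $3^t$ plus the maximum of its flow. For small $\eta$, use
$$
L=\Big\lfloor\frac1t\log_3\frac1{6M\eta}\Big\rfloor
$$
copies of it, followed by $T'=\lceil3\gamma\log_3(1/\eta)\rceil$ single triplers.

For $i\le L$ we have $\eta\prod_{l\le i}\xi_l\le\eta3^{tL}\le1/(6M)$. The cap is therefore inactive in the buffered amplifiers, and each contributes at most $1/6$, as promised in Step 1.

As $\eta\to0$, the law of large numbers gives, with probability tending to one,
$$
\lambda_L\ge\eta\,3^{(1-\gamma)tL}=\Omega_\gamma(\eta^\gamma),\qquad\prod_{i=L+1}^{L+T'}\xi_i\ge3^{0.4T'}\ge\eta^{-1.2\gamma}.
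$$
Hence there is $\eta_0=\eta_0(\gamma)\le10^{-5}$ such that $\Pr(\lambda=1/6)\ge0.99$ whenever $\eta\le\eta_0$.

Set $\eta=\eta_0/B$. The segment has $O_\gamma(\log(1/\eta))$ spins. This is at most $d/5-1$ when $B\le2^{c_\delta d}$, for small enough $c_\delta$ and large $d$. The total number of triplers is $tL+T'\le(1+\delta)\log_3(1/\eta)+1$. Lemma 6 gives $\|\theta^0\|_2\le C_\delta d^{3/2}B^{1+\delta}$, which proves Theorem 1(a).

**Step 5: Proposition 4.** Use the model of Step 3, and apply (2) with $Q=\emptyset$. Risk at most $1/4$ forces $\mathbb E_\mu|u|\ge0.0007/\eta\ge2^{d/20}$.

The directed table $12\Lambda_j$ agrees in sign with every gate and has magnitude between $12$ and $36$. Its risk is at most $\ell(12)+36\,\sigma(-12)<10^{-3}$. ∎

## Appendix B. Passive upper bounds

Up to the teacher's entropy, the divergence at a key is the cross-entropy
$$
J(p,u)=\ell(|u|)+(1-p)\max\{u,0\}+p\max\{-u,0\}.
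$$
It is nonnegative and $1$-Lipschitz in $u$. The formula also shows that
$$
J(p,u')\le J(p,u)+e^{-|u'|}\quad\text{whenever $u'$ lies between $0$ and $u$.} \tag{5}
$$
We begin with a standard finite-net estimate.

**Lemma 10 (Bounded classes).** Let $\mathcal V$ be a set of directed tables that contains $0$ and has $\|u\|_\infty\le M$ throughout. Let $0<\varepsilon<1$. If
$$
B\ge(1+M)\,d^2\varepsilon^{-2}\log(1+2M/\varepsilon),
$$
then a passive learner can output $\hat u\in\mathcal V$ with $\mathbb E\,\mathcal R(\hat u;p)\le\inf_{u\in\mathcal V}\mathcal R(u;p)+4\varepsilon$ for every $p$.

*Proof.* Take a maximal $\varepsilon$-separated subset $\mathcal N\ni0$ of $\mathcal V$ in the supremum norm. Directed tables form a space of dimension $d^2$, so $|\mathcal N|\le(1+2M/\varepsilon)^{d^2}$. Let $\bar J$ and $\hat J$ be the population and empirical mean cross-entropies. Let $\hat u$ minimize $\hat J$ on $\mathcal N$.

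Put $\tau=\varepsilon/(1+M)$. Since $0\le\tau J\le\varepsilon$, we have $e^{-\tau J}\le1-\tau(1-\varepsilon/2)J$. By independence, each $u\in\mathcal N$ satisfies
$$
\mathbb E\exp\big(\tau B[(1-\varepsilon/2)\bar J(u)-\hat J(u)]\big)\le1 .
$$
Summing over $\mathcal N$ and using Jensen's inequality gives
$$
(1-\varepsilon/2)\,\mathbb E\bar J(\hat u)\le J^*+\frac{\log|\mathcal N|}{\tau B}\le J^*+\varepsilon,
$$
where $J^*=\min_{\mathcal N}\bar J\le\log2$. Hence $\mathbb E\bar J(\hat u)\le J^*+3\varepsilon$. Passing from $\mathcal N$ to $\mathcal V$ costs another $\varepsilon$. ∎

Theorem 2(a) follows by taking the pairwise ball, $M=R\sqrt d$, and accuracy $\varepsilon/4$.

**Lemma 11 (Shrinking one regression).** For $0<\varepsilon<1$ there is $C'_\varepsilon$ with the following property. For every affine function $u$ on $\{\pm1\}^{d-1}$, there is an affine $u'$ with $\|u'\|_\infty\le C'_\varepsilon d$ and
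$$
\mathbb E\,J(p,u')\le\mathbb E\,J(p,u)+\varepsilon\quad\text{for every table }p,
$$
where the expectations are uniform.

*Proof.* Put $k=\lceil64/\varepsilon^2\rceil$.

**Step 1: Reducing to few large slopes.** If more than $k$ slopes exceed $1$ in magnitude, divide $u$ by the $k$th largest magnitude. The result $\tilde u$ has $k$ slopes of magnitude at least $1$. By Erdős's theorem [15], it lies in any given open interval of length $2$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. By (5), the scaling costs at most
$$
\mathbb E\,e^{-|\tilde u|}\le2k^{-1/2}\sum_{i\ge0}e^{-i}\le\varepsilon/2 .
$$
We may thus write $u=v\cdot s+\rho$ with $|\rho|\le d$. Here $s\in\{\pm1\}^n$, with $n\le k+1$, lists the constant $1$ and the variables whose slopes exceed $1$ in magnitude.

**Step 2: Bounding the remaining coefficients.** Put $M_0=d+\log(2/\varepsilon)$. Call $v'$ *acceptable* if, for every $s\in\{\pm1\}^n$, either $v'\cdot s=v\cdot s$, or the two have the same sign and $M_0\le|v'\cdot s|\le|v\cdot s|$. By (5), replacing $v$ by an acceptable vector costs at most $\varepsilon/2$. The acceptable vectors form a nonempty closed set. Choose one, $v'$, of least Euclidean norm.

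For $S\subseteq\{\pm1\}^n$, let $P_S$ be orthogonal projection onto its span. There are finitely many such $S$ with $n\le k+1$. By equivalence of norms, some $A\ge1$ depending only on $k$ satisfies
$$
\sqrt n\,\|P_Sw\|_2\le A\max_{s\in S}|w\cdot s|
$$
for all $S$ and $w$, with an empty maximum read as zero. Put $M_i=(2A)^iM_0$ and $S_i=\{s:|v'\cdot s|\le M_i\}$. The spans of these sets increase, so $S_i$ and $S_{i+1}$ have the same span for some $i\le n$. Then $v_0=P_{S_i}v'$ satisfies $|v_0\cdot s|\le AM_i$ for all $s$.

Move $v'$ slightly toward $v_0$. For $s\in S_{i+1}$, the value $v'\cdot s$ does not change. For other $s$ we have $|v'\cdot s|>2AM_i$, so the value keeps its sign, decreases in magnitude, and stays above $M_0$ in magnitude. The vector remains acceptable, and minimality forces $v'=v_0$. Hence $u'=v'\cdot s+\rho$ is bounded by $AM_n+d\le C'_\varepsilon d$. ∎

To prove Theorem 2(b), apply Lemma 11 with accuracy $\varepsilon/5$ to each target separately. Restricting directed tables to $\|u\|_\infty\le C'_{\varepsilon/5}\,d$ then raises the optimal risk by at most $\varepsilon/5$. Lemma 10, with the same accuracy, completes the proof.

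## Appendix C. Proof of the pairwise-output bound

Throughout, $c$ and $C$ denote positive absolute constants.

**Step 1: The teacher.** Put $D=2^9$. Name the spins $y_1,\dots,y_{D+1}$ and $x_0,\dots,x_n$, where $n=d-D-2$. For $1\le j\le n$, give weight $D^j$ to the edge $\{x_{j-1},x_j\}$ and to every edge $\{y_i,x_j\}$. Set all other parameters to zero, and let $p^0$ be the conditional table of this model. For $1\le j<n$, its logit at target $x_j$ is $D^j\Gamma_j$, where
$$
\Gamma_j=x_{j-1}+\sum_iy_i+Dx_{j+1}.
$$
The zeros of $\Gamma_j$ in $\{\pm1\}^{D+3}$ are closed under negation. They include the $D+2$ points at which $x_{j+1}=-1$ and exactly one other variable is $-1$. These points are linearly independent, so they span the hyperplane $\Gamma_j=0$. An affine function that vanishes on the zeros is therefore a multiple of $\Gamma_j$.

**Step 2: Rigidity at one target.** Consider any pairwise output. Let $\alpha_j$ be its weight on $\{x_{j-1},x_j\}$, let $r_j$ be its mean divergence from $p^0$ at target $x_j$, and put $e_j=r_j+\sqrt{r_j}$.

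Average its logit at $x_j$ over the variables absent from $\Gamma_j$, obtaining an affine function $\bar u_j$. By convexity, the divergence of $\bar u_j$ is at most $2^{D+3}r_j$ at each point. At a zero of $\Gamma_j$ this divergence is $\log\cosh(\bar u_j/2)$, so $|\bar u_j|\le Ce_j$ there.

The function $\bar u_j-\alpha_j\Gamma_j$ has no $x_{j-1}$ term. By Step 1 and equivalence of norms, all its coefficients are at most $Ce_j$ in magnitude. Since edge weights are shared between directions,
$$
\alpha_{j+1}\ge D\alpha_j-Ce_j. \tag{6}
$$
At the all-ones point the teacher's logit exceeds $2$. If $e_j$ is below a small constant, then $\bar u_j\ge1$ at that point, and hence $\alpha_j\ge c$.

**Step 3: Growth of the weights.** Suppose the output has risk at most $2c_0$. Then $\sum_le_l\le d(2c_0+\sqrt{2c_0})$. By averaging, some $1\le j\le d/8$ has
$$
\sum_{l=j}^{n-1}D^{j-l}e_l\le20(2c_0+\sqrt{2c_0}).
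$$
For small enough $c_0$, iterating (6) gives
$$
\alpha_i\ge\frac c2D^{i-j}\ge\frac c2\,2^{9d/8}\qquad(d/4\le i<n).
$$
Flipping $x_{i-1}$ changes the logit at target $x_i$ by $2\alpha_i$. So that logit has magnitude at least $\alpha_i$ on at least half of its contexts. In total, at least $(3/8-o(1))N$ keys have logits of magnitude at least $(c/2)2^{9d/8}$.

**Step 4: One hidden entry.** Suppose a learner with pairwise output uses at most $N/4$ queries and has expected excess risk at most $c_0$ on every teacher. On $p^0$, its risk is at most $2c_0$ with probability at least $1/2$. On that event, for large $d$, at least $N/10$ of the keys from Step 3 are unqueried.

Now set the teacher to $1/2$ at one uniformly random key. If the run on $p^0$ does not query that key, the output is unchanged. By (1), the expected risk on the modified teacher is at least
$$
\frac1{20N}\Big(\frac c4\,2^{9d/8}-\log2\Big),
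$$
which tends to infinity. The comparator $\theta=0$ has risk at most $\log2$. This contradiction proves Proposition 5. ∎
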